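# Consistent specification testing under spatial dependence with many series terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Qu (2024) show that a series test for a regression function with spatially dependent errors is asymptotically standard normal when the number $p$ of series terms satisfies $p^3/n\to0$. We give a necessary and sufficient condition for their conclusion in smooth, regularly identified models of dependence. For designs without high leverage it is $p^3/n^2\to0$, and beyond this range the test over-rejects. We then construct a corrected statistic that remains standard normal and consistent when $p$ is proportional to $n$, with no condition on leverage. Both results need four moments rather than eight, allow $o(\sqrt n)$ dependence parameters, and cover spatial lags in the responses. In the Gaussian model without such lags, the corrected test is asymptotically maximin for $p$ up to a positive fraction of $n$.

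## 1 Introduction

Units linked by trade, competition or geography rarely supply independent observations, so a test of functional form has to estimate their dependence along with the regression. Series tests in the tradition of Hong and White (1995) are convenient for this purpose. They compare a parametric fit with a fit on $p$ basis functions. The admissible size of $p$ determines how rough a regression function, and how many covariates, the test can handle.

Gupta and Qu (2024), henceforth GQ, develop such a test for errors that follow a cross-sectional linear process (Robinson, 2011) with $d$ unknown parameters. Their main result (Theorems 4.4 and 5.3) gives a standard normal null limit, consistency and local power. It assumes eight moments, $p^3/n\to0$ and $pd^2/n\to0$. With spatial autoregressive (SAR) responses it also assumes $d^2/p\to0$. The cubic restriction persists in later series tests for related spatial problems: see Gupta, Lee and Rossi (2024), Gupta, Qu, Srisuma and Zhang (2026) and Comola, Comunello and Gupta (2026).

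With independent errors, the number of restrictions tested can be proportional to $n$ (Calhoun, 2011; Anatolyev, 2012; Anatolyev and Sølvsten, 2023). Kolesár, Min, Wang and Zhang (2026) extend this to independent clusters. A connected network has no independent clusters, and we know of no corresponding result for general spatial dependence. Kenward and Roger (1997) correct tests for estimated covariance parameters, but for a fixed number of restrictions.

We make two contributions. First, we compute the bias that estimating the dependence induces in the GQ statistic $\mathscr T_n$, and so determine when their theorem holds. Second, we remove the bias with a new statistic $\mathscr S_n$. The table compares the conditions under GQ's Lipschitz bound on the covariance matrix, when the series approximation error is of order $p^{-\mu}$.

| | Series terms | Dependence parameters | Smoothness |
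|---|---|---|---|
| $\mathscr T_n$, GQ | $p=o(n^{1/3})$ | $pd^2=o(n)$; with lags, $d^2=o(p)$ | $\mu>5/4$ |
| $\mathscr T_n$, here | $p=o(n^{2/3})$, sharp | $d^2=o(n)$ | $\mu>1/2$ |
| $\mathscr S_n$ | $p$ up to order $n$ | $d^2=o(n)$ | $\mu>1/4$ |

For twice differentiable functions of $k$ covariates $\mu=2/k$, so the three rows allow one, three and seven covariates. The last range is the one in which Guerre and Lavergne (2002) obtain the usual minimax testing rate for independent data.

We ask more than GQ of the dependence model, namely six derivatives in place of one and a nonsingular information matrix. The standard SARMA and matrix exponential (MESS) models have derivatives of every order.

Several ingredients are borrowed. The exponent $2/3$ is familiar from likelihood ratio tests with independent data (Portnoy, 1988; He, Meng, Zeng and Xu, 2021). We recenter the profile score as in McCullagh and Tibshirani (1990). Without lags this is restricted maximum likelihood (Patterson and Thompson, 1971), and Yu, Bai and Ding (2015) and Martellosio and Hillier (2020) apply it to SAR models. The weight matrix in $\mathscr S_n$ combines Neyman's (1959) orthogonalization with Rao's (1970) minimum norm principle.

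Section 2 gives the model and Section 3 the statistics. Section 4 contains the main results, Section 5 adds spatial lags, and Section 6 concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ do not depend on $n$. A function written without its argument is evaluated at the true parameter. For a matrix function $F$, $F_j$ is the $j$th partial derivative and $F_h=\sum_jh_jF_j$.

## 2 Setup

We condition on the covariates and spatial weights throughout. The model is
$$y=\theta_0+u,\qquad u=\sigma_0B(\gamma_0)\varepsilon, \tag{2.1}$$
where $\theta_0=(\theta_0(x_1),\dots,\theta_0(x_n))'$ and $\varepsilon=(\varepsilon_s)_{s\ge1}$ has independent standardized entries. The known matrix function $B(\gamma)$ has $n$ rows and possibly infinitely many columns. Put
$$\phi=(\gamma',\sigma^2)'\in\Phi\subset\mathbb R^d,\qquad \Sigma(\gamma)=B(\gamma)B(\gamma)',\qquad \Omega(\phi)=\sigma^2\Sigma(\gamma).$$
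All these objects may depend on $n$. With weight matrices $W_j$, SARMA errors have $B(\gamma)=(I-\sum_{j\le m_1}\gamma_jW_j)^{-1}(I+\sum_{j>m_1}\gamma_jW_j)$, and MESS errors have $B(\gamma)=\exp(\sum_j\gamma_jW_j)$.

Let $f(\alpha)$ have entries $f(x_i,\alpha)$, $\alpha\in\mathcal A$. Let $\hat\alpha$ be an estimator with nonrandom pseudo-true value $\alpha^*$, and put $v=\theta_0-f(\alpha^*)$. We consider
$$H_0:\ v=0,\qquad H_\ell:\ \frac{v'\Omega^{-1}v}{\sqrt{2p}}\to\varkappa<\infty,\qquad H_1:\ \frac{\|v\|^2}{\sqrt p}\to\infty .$$
Here $H_\ell$ contains GQ's local alternatives at rate $p^{1/4}/n^{1/2}$, with the same $\varkappa$. The class $H_1$ contains the fixed alternatives, for which $\|v\|^2\ge cn$.

## 3 Test statistics

Let $\Psi$ be the $n\times p$ matrix of basis functions, of rank $p$. At each $\phi$ define
$$K=\Omega^{-1}\Psi(\Psi'\Omega^{-1}\Psi)^{-1}\Psi'\Omega^{-1},\qquad N=\Omega^{-1}-K,\qquad L=\log|\Omega|+y'Ny .$$
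The quasi maximum likelihood estimator (QMLE) $\hat\phi$ minimizes $L$. With $\hat\theta=\Omega(\hat\phi)K(\hat\phi)y$ and $\hat u=y-f(\hat\alpha)$, the GQ statistic is
$$\mathscr T_n=\frac{\{\hat\theta-f(\hat\alpha)\}'\Omega(\hat\phi)^{-1}\hat u-p}{\sqrt{2p}}. \tag{3.1}$$

Again at each $\phi$, define a vector $g$ and $d\times d$ matrices $J$, $J^\circ$, $\mathcal I$ by
$$g_j=\operatorname{tr}(K\Omega_j),\qquad J_{jk}=\operatorname{tr}(\Omega^{-1}\Omega_j\Omega^{-1}\Omega_k),$$
$$J^\circ_{jk}=J_{jk}-\operatorname{tr}(K\Omega_jK\Omega_k),\qquad \mathcal I_{jk}=-\operatorname{tr}(N_j\Omega_k).$$
Apart from approximation error, $\nabla L(\phi_0)$ has mean $g$. This moves $\hat\phi$ by about $-J^{-1}g$, which we shall show raises the numerator of (3.1) by about
$$b_n=g'J^{-1}g .$$

Subtracting an estimate of $b_n$ is not enough when $p$ is proportional to $n$, because $\hat\phi$ is then inconsistent. We use instead a root $\tilde\phi$ of
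$$\nabla L(\phi)=g(\phi). \tag{3.2}$$
We also replace $K$ by the matrix function
$$D=K+K\Omega_aK-\Omega^{-1}\Omega_a\Omega^{-1},\qquad a=(J^\circ)^{-1}g. \tag{3.3}$$

**Proposition 3.1.** *At every $\phi$ where $J^\circ$ is nonsingular,*
$$\operatorname{tr}(D\Omega)=\operatorname{tr}(D\Omega_j)=0\ \ (j\le d),\qquad \Psi'D\Psi=\Psi'\Omega^{-1}\Psi,\qquad \operatorname{tr}\{(D\Omega)^2\}=p+g'a .$$

Thus the quadratic form in $D$ is centered and insensitive to first-order errors in $\phi$. It also retains the full signal from any departure in the span of $\Psi$.

To studentize it, let $V(\phi)=\sigma^2B(\gamma)'D(\phi)B(\gamma)$ and estimate the excess kurtosis of the innovations by
$$\tilde\kappa=\max\left\{\frac1n-2,\ \frac{\sum_i\{\tilde\sigma^{-4}\min(\hat u_i^4,\log^4n)-3\Sigma_{ii}(\tilde\gamma)^2\}}{\sum_{i,s}B_{is}(\tilde\gamma)^4}\right\}.$$
The corrected statistic is
$$\mathscr S_n=\frac{\hat u'D(\tilde\phi)\hat u}{\tilde\omega},\qquad \tilde\omega^2=2\|V(\tilde\phi)\|_F^2+\tilde\kappa\sum_sV_{ss}(\tilde\phi)^2. \tag{3.4}$$
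Both tests reject in the right tail.

## 4 Asymptotic theory

### 4.1 Consistency of $\hat\phi$ and $\tilde\phi$

**Assumption R.1.** $\theta_0=\Psi\beta_0+e$ with $\|e\|^2=o(\sqrt p)$.

When $\|e\|^2=O(np^{-2\mu})$, this follows from GQ's condition $\sqrt n/p^{\mu+1/4}\to0$. That condition requires $p$ to grow faster than $n^{2/(4\mu+1)}$, which gives the last column of the table.

**Assumption R.2.** The $\varepsilon_s$ are independent with mean zero and variance one, and the $\varepsilon_s^4$ are uniformly integrable over $s$ and $n$.

For a fixed common distribution this is just a finite fourth moment. We write $\kappa_s=E\varepsilon_s^4-3$.

**Assumption R.3.** There is $\zeta=\zeta_n\in[1,\sqrt d]$ with the following properties. The set $\Phi$ is convex and compact, has diameter at most $n$, and contains the ball of radius $c/\zeta$ about $\phi_0$. On $\Phi$, $\sigma^2$ and the eigenvalues of $\Omega(\phi)$ lie in $[c,C]$, and $\Omega$ is six times continuously differentiable. For unit vectors $h_1,\dots,h_k$ and $1\le k\le6$,
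$$\|\partial^k\Omega(\phi)[h_1,\dots,h_k]\|\le C\zeta^k,\qquad \|\partial^k\Omega(\phi)[h_1,\dots,h_k]\|_F\le C\sqrt n\,\zeta^{k-1}.$$

The leading case is $\zeta=1$. It includes every fixed $d$, corresponds to the Lipschitz bound in GQ's Proposition 4.1, and makes the second bound redundant. We allow $\zeta\to\infty$ because many nonnegative weight matrices typically require it. By the product rule, the derivative bounds hold for SARMA and MESS errors if the lag operators and their inverses are bounded on $\Phi$, $\|\sum h_jW_j\|\le C\zeta\|h\|$ and $\|\sum h_jW_j\|_F\le C\sqrt n\|h\|$. For MESS, the first requirement is that $\sum\gamma_jW_j$ be bounded.

**Assumption R.4.** $J\ge cnI_d$. For every $\eta>0$, $\ \liminf_n\inf_{\|\phi-\phi_0\|\ge\eta}n^{-1}\|\Omega(\phi)-\Omega\|_F^2>0$.

The next assumption is used only for the corrected test.

**Assumption R.5.** $h'\mathcal Ih\ge cn\|h\|^2$ and $h'J^\circ h\ge cn\|h\|^2$ for all $h$.

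**Proposition 4.1.** *Under R.3 and R.4,*
$$p^2/n\le b_n\le C\zeta^2p^2/n .$$
*There is also $c_0>0$ such that R.5 holds, for every $\Psi$, whenever $\zeta^2p\le c_0n$.*

For larger $p$, R.5 says that $\phi$ is still locally identified after $\Psi$ has been fitted. Some such condition is unavoidable. Take SAR errors with $p$ equal groups of fixed size and equal weights within groups, as in Case (1991). Let $\Psi$ contain the group indicators, with projection matrix $P$. Then $\Omega(\phi)$ ranges over an open set of combinations of $P$ and $I-P$. With Gaussian errors, drawing $\theta_0$ from $N(0,\eta P)$ for small $\eta$ reproduces a null distribution exactly. No test of $\theta_0=0$ then has average power above its size.

Our rate conditions for the two statistics are, respectively,
$$p\to\infty,\qquad \zeta^2(d^2+p\sqrt d)/n\to0, \tag{4.1}$$
$$p\to\infty,\qquad \zeta^2d^2/n\to0,\qquad \zeta^2p=O(n). \tag{4.2}$$
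For fixed $d$, (4.1) allows every divergent $p=o(n)$, and (4.2) puts no upper limit on $p/n$.

**Theorem 4.1.** *Let R.1–R.4 hold.*

1. *Under (4.1), with probability tending to one $\nabla L=0$ has a root $\hat\phi$ with $n\|\hat\phi-\phi_0\|^2=O_p(d+\|e\|^2+b_n)$.*
2. *Under (4.2) and R.5, with probability tending to one (3.2) has a root $\tilde\phi$ with $n\|\tilde\phi-\phi_0\|^2=O_p(d+\|e\|^2)$.*
3. *If $\zeta$ is bounded, then with probability tending to one $\hat\phi$ is the global QMLE, and $\tilde\phi$ is the root nearest to any given consistent pilot estimator. The QMLE from any basis with $o(n)$ terms and squared approximation error $o(n)$ is such a pilot.*

When $\zeta$ is unbounded, $\hat\phi$ and $\tilde\phi$ denote any roots with these rates.

### 4.2 Asymptotic properties of the test statistics

**Assumption R.6.** $\mathcal A$ is convex and of fixed dimension, $\hat\alpha-\alpha^*=o_p(p^{1/4}/n^{1/2})$, and
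$$\sum_i\sup_\alpha\|\nabla_\alpha f(x_i,\alpha)\|^2+\sum_i\sup_\alpha\|\nabla_\alpha^2f(x_i,\alpha)\|=O(n).$$

The last assumption is again needed only for the corrected test.

**Assumption R.7.** (a) The distance from $f(\alpha^*)$ to the span of $\Psi$ is $o(p^{1/4})$. (b) All $\kappa_s$ equal a constant $\kappa>-2$, the absolute row and column sums of $B$ are bounded, and $\|B(\gamma)-B\|\le C\zeta\|\gamma-\gamma_0\|$.

Part (a) follows from R.1 under $H_0$. Part (b) serves only to studentize the statistic.

**Theorem 4.2.** *(1) Under R.1–R.4, R.6 and (4.1),*
$$\sqrt{2p}\,\mathscr T_n=(u'Ku-p)+b_n+v'\Omega^{-1}v+o_p(\sqrt p+b_n+\|v\|^2).$$
*(2) Under R.1–R.6, R.7(a) and (4.2),*
$$\hat u'D(\tilde\phi)\hat u=u'Du+v'\Omega^{-1}v+o_p(\sqrt p+\|v\|^2).$$

Let $\mathscr V=\sigma_0^2B'KB$, which is a projection of rank $p$, and put $\Delta_n=(2p)^{-1}\sum_s\kappa_s\mathscr V_{ss}^2$.

**Theorem 4.3.** *Let R.1–R.4, R.6 and (4.1) hold.*

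1. *Under $H_0$, $\mathscr T_n\to_dN(0,1)$ if and only if*
$$b_n/\sqrt p\to0\quad\text{and}\quad\Delta_n\to0. \tag{4.3}$$
*If $b_n/\sqrt{2p}\to b_\infty<\infty$ and $\Delta_n\to\Delta$, the null limit is $N(b_\infty,1+\Delta)$. If $b_n/\sqrt p\to\infty$, the null rejection probability tends to one.*
2. *Under (4.3) and $H_1$, $\mathscr T_n\to_p\infty$.*
3. *Under (4.3) and $H_\ell$, $\mathscr T_n\to_dN(\varkappa,1)$.*

The condition on $\Delta_n$ is mild. It holds for Gaussian errors, and in general $|\Delta_n|\le C\sup_s\mathscr V_{ss}$. GQ's proof works with $\mathscr V_{ss}$ of order $p/n$, which makes it automatic.

**Corollary 4.1.** *In Theorem 4.3 let $\zeta=1$ and $\Delta_n\to0$. Then $\mathscr T_n$ is standard normal under $H_0$, consistent, and $N(\varkappa,1)$ under $H_\ell$ if and only if $p^3/n^2\to0$.*

This follows from Proposition 4.1. For $\zeta=1$ and divergent $p=O(n^{3/4})$, condition (4.1) reduces to $d^2/n\to0$.

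For the corrected statistic put $\omega^2=\operatorname{var}(u'Du)=2(p+g'a)+\kappa\sum_sV_{ss}^2$.

**Theorem 4.4.** *Let R.1–R.7 and (4.2) hold. Then $cp\le\omega^2\le Cp$, and*

1. *under $H_0$, $\mathscr S_n\to_dN(0,1)$;*
2. *under $H_1$, $\mathscr S_n\to_p\infty$;*
3. *under $H_\ell$, $\mathscr S_n-\varkappa\sqrt{2p}/\omega\to_dN(0,1)$.*

*If $\zeta^2p/n\to0$, then $\omega^2/(2p)=1+\Delta_n+o(1)$.*

The correction therefore costs no local power wherever Theorem 4.3 justifies $\mathscr T_n$.

### 4.3 Optimality

When $p$ is proportional to $n$, the term $g'a$ in $\omega^2$ lowers local power. The next result shows that this loss is the price of not knowing $\phi_0$.

Let the errors be Gaussian and let $f(\alpha)=X\alpha$, where $X$ has a fixed number of columns, all in the span of $\Psi$. Take $\hat\alpha$ to be least squares and compute the pilot from $X$. For $\tau>0$ put
$$\Theta_n=\Big\{\theta\in\operatorname{span}\Psi:\ \tau\omega\le\min_\alpha(\theta-X\alpha)'\Omega^{-1}(\theta-X\alpha)\le2\tau\omega\Big\}.$$
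Say that a test has asymptotic level $\pi$ if its null rejection probability has limit superior at most $\pi$ along every sequence $\phi_n=\phi_0+O(n^{-1/2})$. Let $z_\pi$ be the upper $\pi$ quantile of $N(0,1)$.

**Theorem 4.5.** *Let the conditions of Theorem 4.4 hold with $\zeta=1$ along all such sequences, and suppose $K(\Omega+\Omega_a)K\ge0$. Then every test of asymptotic level $\pi$ satisfies*
$$\limsup_n\inf_{\theta_0\in\Theta_n}P_{\theta_0,\phi_0}(\text{reject})\le P\{N(\tau,1)>z_\pi\}.$$
*The test that rejects when $\mathscr S_n>z_\pi$ has asymptotic level $\pi$ and attains this bound.*

Since $\|\Omega_a\|\le Cp/n$, the semidefiniteness condition holds for every design once $p/n$ is below a positive constant.

## 5 Models with SAR structure in responses

Now let $S(\lambda_0)y=\theta_0+u$, where $S(\lambda)=I-\sum_{j\le d_\lambda}\lambda_jW_j$ and $u$ is as in (2.1). The parameter is $\phi=(\lambda',\gamma',\sigma^2)'\in\mathbb R^d$.

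**Assumption SAR.1.** $d_\lambda$ is fixed and $\|\theta_0\|^2\le Cn$. The norms of $W_j$, $S(\lambda)$ and $S(\lambda)^{-1}$ are bounded on $\Phi$.

Write $\bar\Omega,\bar K,\bar N$ for the matrices called $\Omega,K,N$ so far, and at each $\phi$ redefine
$$\Omega=S^{-1}\bar\Omega S'^{-1},\qquad K=S'\bar KS,\qquad N=S'\bar NS .$$
Define $L,g,J,J^\circ,\mathcal I,a,D,b_n$ from the new matrices, and impose R.3–R.5 on them. Then $L$ is GQ's criterion for this model. Proposition 3.1 holds with $S^{-1}\Psi$ in place of $\Psi$.

Put $\bar D=S'^{-1}DS^{-1}$. Use the barred matrices in $H_\ell$, $\hat\theta$, (3.1), (3.4), $V$, $\mathscr V$, $\omega$ and Theorem 4.2. In $\hat\theta$ and $\hat u$, replace $y$ by $S(\hat\lambda)y$ for $\mathscr T_n$ and by $S(\tilde\lambda)y$ for $\mathscr S_n$.

Let $Z$ be the $n\times d$ matrix whose first $d_\lambda$ columns are $W_jS^{-1}\theta_0$ and whose other columns vanish. Put
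$$H=J+2Z'\bar NZ,\qquad b_n^\dagger=g'H^{-1}g+g'H^{-1}Z'\bar KZH^{-1}g .$$

**Theorem 5.1.** *With SAR.1 added, Proposition 4.1, Theorems 4.1–4.4 and Corollary 4.1 hold in this model, with two changes. The bias term $b_n$ in Theorem 4.2(1) becomes $b_n^\dagger+O(\|v\|\sqrt{b_n})$, and $b_\infty$ is the limit of $b_n^\dagger/\sqrt{2p}$. Moreover $cb_n\le b_n^\dagger\le Cb_n$, so (4.3) is unchanged.*

In particular, the condition $d^2/p\to0$ is not needed.

## 6 Conclusion

In the leading case, the GQ test is valid for $p=o(n^{2/3})$ and fails beyond that range. Recentering the score and orthogonalizing the quadratic form gives a test that is valid for $p$ of order $n$. We do not claim that $d^2/n\to0$ is necessary. The results are asymptotic and assume a correctly specified dependence model. We have not treated GQ's bootstrap or the approximation error that arises with nonparametric spatial weights.

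## Appendix A. Proofs of theorems and propositions

We work in the model of Section 5, so the proofs also establish Theorem 5.1. Section 4 is the case $S=I$, $Z=0$, in which no bound on $\|\theta_0\|$ is used.

**Proof of Proposition 3.1.** We have $\operatorname{tr}(D\Omega_j)=g_j-(J^\circ a)_j=0$. Since $\Omega=\sigma^2\partial\Omega/\partial\sigma^2$, also $\operatorname{tr}(D\Omega)=0$. The second identity follows from $KS^{-1}\Psi=\Omega^{-1}S^{-1}\Psi$.

For the third, let $P=\Omega^{1/2}K\Omega^{1/2}$, a projection of rank $p$, and let $A=\Omega^{-1/2}\Omega_a\Omega^{-1/2}$. Then $\Omega^{1/2}D\Omega^{1/2}=P-(A-PAP)$. The two terms are orthogonal in the trace inner product, and $\|A-PAP\|_F^2=a'J^\circ a=g'a$. ∎

**Normalization.** Only the span of $\Psi$ matters, so take $\Psi'\Psi=I_p$. Put
$$t=\zeta(\phi-\phi_0),\qquad \nu=n/\zeta^2 .$$
From now on derivatives, and hence $g,J,J^\circ,\mathcal I,a,Z,H$, refer to $t$. This leaves $b_n$, $b_n^\dagger$, $D$ and the estimators unchanged. Bounds on derivatives mean bounds on iterated directional derivatives along unit vectors. Assumptions R.3, R.4 and SAR.1 and the rules for products and inverses give three facts.

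* **(D1)** The matrices $S^{\pm1},\Omega^{\pm1},K,N,\bar\Omega^{\pm1},\bar K,\bar N$ and their derivatives of orders 1 to 6 have spectral norm at most $C$. These derivatives have Frobenius norm at most $C\sqrt\nu$.
* **(D2)** $K$ and its derivatives have rank at most $Cp$, because every term contains the factor $\Psi$. Hence their Frobenius norms are at most $C\sqrt p$, and $g$ and its first five derivatives have norm at most $Cp$.
* **(D3)** $\|Z\|^2\le C\nu$, and the eigenvalues of $J$ and $H$ lie in $[c\nu,C\nu]$. Hence $b_n$ and $b_n^\dagger$ are both of exact order $\|g\|^2/\nu$.

**Proof of Proposition 4.1.** Choose $h$ with $\Omega_h=\Omega$. Then $h'g=p$ and $h'Jh=n$, so $b_n\ge p^2/n$ by Cauchy–Schwarz. The upper bound follows from (D2) and (D3). Finally $(\mathcal I-J)_{jk}=\operatorname{tr}(K_j\Omega_k)$, so $\|\mathcal I-J\|+\|J^\circ-J\|\le Cp$, while $J\ge c\nu I_d$. ∎

**Rates.** We treat both estimators together. Let $\iota=1$ for $\hat\phi$ under (4.1), and $\iota=0$ for $\tilde\phi$ under (4.2). Define
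$$U(t)=\nabla L(t)-(1-\iota)g(t),\qquad r^2=\frac{d+\|e\|^2+\iota b_n}{\nu},\qquad m=\sqrt p+\iota b_n .$$
We have $d=o(\sqrt\nu)$, $p\le C\nu$, $\|e\|^2=o(\sqrt p)$, $b_n\le Cp^2/\nu$, $\iota p\sqrt d=o(\nu)$ and $n\le d\nu$. Substituting these bounds gives
$$dr^2\to0,\qquad nr^2=o(\nu),\qquad pr^2=o(m),\qquad \nu r^4=o(1+\iota b_n). \tag{A.1}$$

Let $w=S^{-1}u$, which has covariance $\Omega$, and put $\xi(F)=w'Fw-\operatorname{tr}(F\Omega)$. For a fixed $R$ and a process $Y(t)$ write
$$\|Y\|_*=\Big\{E\sup_{\|t\|\le Rr}Y(t)^2\Big\}^{1/2}.$$
Constants in bounds on $\|\cdot\|_*$ may depend on $R$.

**Proof of Theorem 4.1.**

*Step 1: expansion of the score.* Since $S(t)y=S(t)w+\theta_0-Zt$ and $\bar N(t)\Psi=0$,
$$y'N(t)y=w'N(t)w+2w'z(t)+q(t),$$
where $z(t)=S(t)'\bar N(t)(e-Zt)$ and $q(t)=(e-Zt)'\bar N(t)(e-Zt)$. Differentiating $\operatorname{tr}\{N(t)\Omega(t)\}=n-p$ gives $\operatorname{tr}(N\Omega_h)=-\operatorname{tr}(N_h\Omega)$ at every $t$. Hence, for a nonrandom unit vector $h$,
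$$h'U(t)=\iota h'g(t)-\operatorname{tr}[N_h(t)\{\Omega(t)-\Omega\}]+q_h(t)+\xi(N_h(t))+2w'z_h(t). \tag{A.2}$$

On $\|t\|\le c$, the derivatives of $z$ are $O(\sqrt\nu)$ and those of $q$ are $O(\nu)$. Also
$$\|\nabla q(0)\|+\|\nabla^2q(0)-2Z'\bar NZ\|\le C\sqrt\nu\|e\| .$$
The first three terms of (A.2) are nonrandom, with Jacobian at zero
$$H_n=\iota\,\partial g/\partial t'+\mathcal I+\nabla^2q(0).$$
If $\iota=1$, then $p=o(\nu)$ and $\|H_n-H\|=o(\nu)$. If $\iota=0$, then $\|H_n-\mathcal I-2Z'\bar NZ\|=o(\nu)$. In both cases $t'H_nt\ge c\nu\|t\|^2$, so $\|H_n^{-1}\|\le C/\nu$.

The error in linearizing these three terms is $O(\nu\|t\|^2)$. For the trace term this follows from Cauchy–Schwarz and the Frobenius bounds in (D1). By Lemma B.1 with $k=5$, the increments from zero of the last two terms have $\|\cdot\|_*$ norm at most
$$C(\sqrt{\nu d}\,r+nr^5+\sqrt{\nu n}\,r^5)\le C\nu r^2,$$
using $d\le\nu r^2$ and (A.1). Therefore
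$$U(t)=U(0)+H_nt+\rho(t),\qquad \|h'\rho\|_*\le C\nu r^2 . \tag{A.3}$$
At zero, (A.2) gives
$$U(0)=\iota g+\nabla q(0)+U^\circ,\qquad E(h'U^\circ)^2\le C\nu . \tag{A.4}$$

*Step 2: existence.* Sum the squared bounds in (A.3) and (A.4) over the $d$ coordinates. This gives $\|U(0)\|=O_p(\nu r)$ and $\sup_{\|t\|\le Rr}\|\rho(t)\|=O_p(\sqrt d\,\nu r^2)=o_p(\nu r)$.

For large $R$ and $n$, therefore, $t'U(t)>0$ on the whole sphere $\|t\|=Rr$ with probability arbitrarily close to one. By Brouwer's theorem $U$ then has a zero inside the sphere. The zero nearest the origin satisfies parts 1 and 2.

*Step 3: global consistency.* Let $\zeta$ be bounded. Of the basis we use only $p=o(n)$ and $\|e\|^2=o(n)$. We claim that
$$\sup_\Phi\{|\xi(N(t))|+|w'z(t)|\}=o_p(n). \tag{A.5}$$
The functions $N(t)$ and $z(t)/\sqrt n$ are bounded and Lipschitz on $\Phi$. Truncate each $\varepsilon_s$ at level $M$ and recenter it, and call the resulting vector $w^M$. Then $E\|w-w^M\|^2\le Cn/M^2$. Replacing the two centered processes by their truncated versions thus changes the supremum by at most $Cn/M$ in expectation.

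For independent centered variables bounded by $2M$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a quadratic form with matrix $A$ deviates from its mean by more than $x$ with probability at most
$$2\exp\{-c_M\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.$$
Together with Hoeffding's inequality, it shows that at each $t$ a deviation of $\eta n$ has probability at most $4e^{-c_{M,\eta}n}$. An $\eta$-net of $\Phi$ has at most $(Cn/\eta)^d=e^{o(n)}$ points, and moving to the net costs at most $C\eta(n+\|w^M\|^2)$. Letting $n\to\infty$, then $\eta\to0$ and $M\to\infty$, proves (A.5).

Let $\ell_i$ be the eigenvalues of $\Omega(t)^{-1}\Omega$. Since $q(t)\ge0$, $q(0)=o(n)$ and $\operatorname{tr}\{K(t)\Omega\}\le Cp$, we have, uniformly on $\Phi$,
$$L(t)-L(0)\ge\sum_i(\ell_i-1-\log\ell_i)-o_p(n)\ge c\|\Omega(t)-\Omega\|_F^2-o_p(n).$$
By R.4 the global QMLE is consistent, and so is the pilot. Also, (A.5) keeps the profiled variance $\sigma^2y'N(t)y/n$ in a fixed positive interval with probability tending to one. Leaving $\sigma^2$ unrestricted, as GQ do, therefore gives the same estimator.

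*Step 4: uniqueness.* For bounded $\zeta$, the entries of $\partial U(0)/\partial t'-H_n$ are centered with variance $O(n)$. The norm of this matrix is thus $O_p(d\sqrt n)=o_p(n)$. Second derivatives of $U$ are bounded by $C(n+\|w\|^2)$, and $\|w\|^2\le Cn$ with probability tending to one.

So, with probability tending to one, $U$ is strictly monotone on a ball of fixed radius and has at most one zero there. This proves part 3. ∎

**Proof of Theorem 4.2.** Let $t_n=O_p(r)$ be the relevant root. Bounds in $\|\cdot\|_*$ give $O_p$ bounds at $t_n$, because $R$ is arbitrary.

*Step 1: linear functions of the estimator.* For any nonrandom $h$, apply (A.3) and (A.4) in the direction $H_n'^{-1}h$ to get
$$h't_n=-\iota h'H_n^{-1}g+\|h\|\,O_p\{(1+\|e\|)/\sqrt\nu+r^2\}. \tag{A.6}$$
The matrix $Z$ has bounded rank and norm $O(\sqrt\nu)$. Hence (A.1) and (A.6) give
$$Zt_n=-z_n+o_p(\sqrt m),\qquad z_n=\iota ZH^{-1}g,\qquad \|z_n\|^2\le C\iota b_n . \tag{A.7}$$
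For $\iota=1$, taking $h=g$ gives
$$g't_n=-g'H_n^{-1}g+O_p\{\sqrt{b_n}(1+\|e\|)+pr^2\}=-g'H^{-1}g+o_p(m). \tag{A.8}$$
Put $\delta_1=\theta_0-f(\hat\alpha)-Zt_n$ and $\delta_2=e-Zt_n$, so that $\hat u=S(t_n)w+\delta_1$. By R.1, R.6 and (A.7),
$$\delta_1=v+z_n+o_p(\sqrt m),\qquad \delta_2=z_n+o_p(\sqrt m). \tag{A.9}$$

*Step 2: cross terms.* Let $F(t)$ and its first five derivatives have bounded spectral norm. We claim that
$$|w'F(t_n)\delta_1|+|w'F(t_n)\delta_2|=o_p(m+\|v\|^2). \tag{A.10}$$
By Lemma B.1(b), $\|w'F(\cdot)x\|_*\le C\chi\|x\|$ for nonrandom $x$, where $\chi=1+\sqrt n\,r^5$. By (A.1), $\chi\le1+C\sqrt\nu\,r^4$, so $\chi^2=o(m)$ and $\chi\sqrt p=O(m)$.

Apply this bound to $v$, to $e$, to an orthonormal basis of the range of $Z$, and to the columns of $\partial f(\alpha^*)/\partial\alpha'$. This accounts for every part of $\delta_1$ and $\delta_2$ except the second-order Taylor remainder of $f(\hat\alpha)$. The $i$th entry of that remainder is at most $\|\hat\alpha-\alpha^*\|^2\sup_\alpha\|\nabla^2_\alpha f(x_i,\alpha)\|$ in absolute value. Applying the bound to each coordinate vector shows that it contributes $o_p(\sqrt p/n)\,O_p(n\chi)=o_p(m)$. This proves (A.10).

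*Step 3: part (1).* In the next display all matrices are evaluated at $t_n$. Since $\hat\theta-f(\hat\alpha)=\hat u-\bar\Omega\bar N(Sw+\delta_2)$,
$$\sqrt{2p}\,\mathscr T_n+p=w'Kw+w'S'\{(2\bar\Omega^{-1}-\bar N)\delta_1-\bar N\delta_2\}+\delta_1'\bar\Omega^{-1}\delta_1-\delta_2'\bar N\delta_1 .$$
The second term is covered by (A.10). By (A.9) and (D1), the last two terms equal
$$v'\bar\Omega^{-1}v+z_n'\bar Kz_n+O(\|v\|\|z_n\|)+o_p(m+\|v\|^2).$$
For the first term, Lemma B.1(a) with $k=6$ and (A.1) give
$$\xi(K(t_n))-\xi(K)=O_p(\sqrt{pd}\,r+nr^6)=o_p(m). \tag{A.11}$$
Differentiating $\operatorname{tr}\{K(t)\Omega(t)\}=p$ gives $\operatorname{tr}(K_j\Omega)=-g_j$. Hence, by (D2) and (A.8),
$$\operatorname{tr}\{K(t_n)\Omega\}=p-g't_n+O_p(pr^2)=p+g'H^{-1}g+o_p(m).$$
Now $\xi(K)=u'\bar Ku-p$ and $g'H^{-1}g+z_n'\bar Kz_n=b_n^\dagger$. This proves part (1) in the form stated in Theorem 5.1. Without lags, $z_n=0$ and $b_n^\dagger=b_n$.

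*Step 4: part (2).* Here $\iota=0$, $m=\sqrt p$ and $z_n=0$. By (D1) and Cauchy–Schwarz, the first five derivatives of $J^\circ(t)/\nu$ are bounded. By R.5 this matrix has a bounded inverse on a fixed ball.

On that ball, $a(t)$ and its first five derivatives are $O(p/\nu)$. So $D(t)-K(t)$ and its first five derivatives have
$$\text{spectral norm }O(p/\nu)\quad\text{and Frobenius norm }O(p/\sqrt\nu)=O(\sqrt p). \tag{A.12}$$
Apply Lemma B.1(a) with $k=5$ to $D-K$. The resulting bound is $C\{\sqrt{pd}\,r+(p/\nu)nr^5\}=o(\sqrt p)$. With (A.11), which also holds for $\iota=0$, we obtain $\xi(D(t_n))=\xi(D)+o_p(\sqrt p)$.

Proposition 3.1, applied at $t_n$, removes the constant and linear terms of the mean:
$$\operatorname{tr}\{D(t_n)\Omega\}=\operatorname{tr}\big[D(t_n)\{\Omega-\Omega(t_n)+\Omega_{t_n}(t_n)\}\big]=O_p(\sqrt p\,\sqrt\nu\,r^2)=o_p(\sqrt p).$$
Thus $w'D(t_n)w=u'\bar Du+o_p(\sqrt p)$. The cross term in $\hat u'\bar D(t_n)\hat u$ is covered by (A.10).

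By R.1, R.7(a) and (A.9), both $\delta_1$ and $v$ are within $o_p(p^{1/4})$ of one vector in the span of $\Psi$. Since $\bar D(t_n)$ is bounded and $\Psi'\bar D(t_n)\Psi=\Psi'\bar\Omega(t_n)^{-1}\Psi$,
$$\delta_1'\bar D(t_n)\delta_1=v'\bar\Omega^{-1}v+o_p(\sqrt p+\|v\|^2).\qquad∎$$

**Proof of Theorem 4.3.** The matrix $\mathscr V/\sqrt{2p}$ has bounded Frobenius norm and spectral norm tending to zero. The variable $(u'\bar Ku-p)/\sqrt{2p}$ has variance $1+\Delta_n$, which is bounded. By Lemma B.2 it converges to $N(0,1+\Delta)$ whenever $\Delta_n\to\Delta$.

Theorem 4.2(1) and (D3) now give the null limit $N(b_\infty,1+\Delta)$, and $\mathscr T_n\to_p\infty$ when $b_n/\sqrt p\to\infty$. Every subsequence has a further subsequence of one of these two kinds. The limit is $N(0,1)$ only if $b_\infty=\Delta=0$, which proves the equivalence.

Under (4.3), $\|v\|\sqrt{b_n}=o(\sqrt p+\|v\|^2)$. Parts 2 and 3 then follow from the same expansion. ∎

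**Proof of Theorem 4.4.** By Proposition 3.1 and (A.12), $p\le\|V\|_F^2\le Cp$ and $\|V\|\le C$. Hence $\min(2,2+\kappa)p\le\omega^2\le Cp$, and Lemma B.2 gives $u'\bar Du/\omega\to_dN(0,1)$. If $p=o(\nu)$, then $\|V-\mathscr V\|_F=o(\sqrt p)$ by (A.12), which proves the last assertion. By (A.12) and R.7(b), also $\|V(t_n)-V\|_F=o_p(\sqrt p)$.

We next show that $\tilde\kappa\to_p\kappa$ when $\|v\|\le n^{1/3}$. We have
$$Eu_i^4=\sigma_0^4\Big(3\Sigma_{ii}^2+\kappa\sum_sB_{is}^4\Big).$$
Hölder's inequality gives $\Sigma_{ii}\le(\sum_s|B_{is}|)^{2/3}(\sum_sB_{is}^4)^{1/3}$, so $\sum_sB_{is}^4\ge c$. The rows of $B(\tilde\gamma)-B$ are uniformly $o_p(1)$ in Euclidean norm. With $\varphi(x)=\min(x^4,\log^4n)$, it therefore suffices to show
$$n^{-1}\sum_i\{\varphi(\hat u_i)-Eu_i^4\}\to_p0 .$$
This follows from three bounds.

* The function $\varphi$ has Lipschitz constant $4\log^3n$, and $\|\hat u-u\|\le\|v\|+O_p(\sqrt\nu\,r+p^{1/4})=O_p(n^{1/3})$. So $\hat u_i$ may be replaced by $u_i$.
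* The Efron–Stein inequality gives $\operatorname{var}\sum_i\varphi(u_i)\le C\log^6n\sum_s(\sum_i|B_{is}|)^2\le Cn\log^6n$.
* With innovations truncated at $M$ as before, $E(u_i^M)^8\le C_M$, and $\sup_{i,n}E(u_i-u_i^M)^4\to0$ as $M\to\infty$. So the $u_i^4$ are uniformly integrable and $\max_i|E\varphi(u_i)-Eu_i^4|\to0$.

Thus $\tilde\omega/\omega\to_p1$ when $\|v\|\le n^{1/3}$. Theorem 4.2(2) gives parts 1 and 3, and part 2 along such sequences.

Along sequences with $\|v\|>n^{1/3}$, the numerator of $\mathscr S_n$ exceeds $cn^{2/3}$ with probability tending to one, while $0<\tilde\omega=O_p(\sqrt p\log^2n)$. Part 2 follows in this case too. ∎

**Proof of Theorem 4.5.** Normalize $X'X=nI$. Along any sequence $\theta_0\in\Theta_n$, R.1, R.6 and R.7(a) hold, the pilot is consistent, and $\tau\omega\le v'\Omega^{-1}v\le C\omega$. Theorem 4.4, applied along subsequences, gives the level and power of $\mathscr S_n$.

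The upper bound uses the standard mixture method (Ingster and Suslina, 2003). Fix $\tau'\in(\tau,2\tau)$ and put $\epsilon=2\tau'/\omega$ and $G=K(\Omega+\Omega_a)K$. Draw $\theta_0$ from $N(0,\epsilon\,\Omega G\Omega)$, which is supported on the span of $\Psi$.

Since $\operatorname{tr}(G\Omega)=p+g'a=\omega^2/2$, the variable $\theta_0'\Omega^{-1}\theta_0$ has mean $\tau'\omega$ and bounded variance. Minimizing over $\alpha$ subtracts a nonnegative term with mean $O(\epsilon)$. So $\theta_0\in\Theta_n$ with probability tending to one.

Under this mixture $y\sim N(0,\Omega^{(1)})$, where $\Omega^{(1)}=\Omega+\epsilon\,\Omega G\Omega$. Compare it with the null law $N(0,\Omega^{(0)})$, where $\Omega^{(0)}=\Omega(\phi_0+\epsilon a)$ and $\|\epsilon a\|=O(n^{-1/2})$. By Taylor's theorem and (3.3),
$$\|\Omega^{(1)}-\Omega^{(0)}-\epsilon\,\Omega D\Omega\|_F\to0 .$$
The eigenvalues $\ell_i$ of $(\Omega^{(0)})^{-1}\Omega^{(1)}-I$ therefore satisfy $\max_i|\ell_i|\to0$ and $\sum_i\ell_i^2\to2\tau'^2$.

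With independent standard normal $\eta_i$, the log likelihood ratio is distributed as $\frac12\sum_i\{\ell_i\eta_i^2/(1+\ell_i)-\log(1+\ell_i)\}$ under the null. Under the mixture it is distributed as $\frac12\sum_i\{\ell_i\eta_i^2-\log(1+\ell_i)\}$. The respective limits are $N(-\tau'^2/2,\tau'^2)$ and $N(\tau'^2/2,\tau'^2)$.

By the Neyman–Pearson lemma, the limiting average power is at most $P\{N(\tau',1)>z_\pi\}$. Let $\tau'\downarrow\tau$. ∎

## Appendix B. Lemmas

For a symmetric matrix $A$ with $\|A\|_F<\infty$, let
$$Q(A)=\sum_sA_{ss}(\varepsilon_s^2-1)+2\sum_{j<s}A_{sj}\varepsilon_s\varepsilon_j .$$
The series converges in mean square, and
$$EQ(A)^2=2\|A\|_F^2+\sum_s\kappa_sA_{ss}^2\le C\|A\|_F^2. \tag{B.1}$$
For symmetric $F$ we have $\xi(F)=Q(\sigma_0^2B'S'^{-1}FS^{-1}B)$, so $E\xi(F)^2\le C\|F\|_F^2$. Also $E(w'x)^2\le C\|x\|^2$ and $E\|w\|^4\le Cn^2$.

**Lemma B.1.** *Let $dr^2\to0$ and $2\le k\le6$. Let $F(t)$ be a nonrandom symmetric matrix function and $x(t)$ a nonrandom vector function on $\|t\|\le Rr$.*

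*(a) If the derivatives of $F$ of orders $1,\dots,k-1$ have Frobenius norm at most $M$, and those of order $k$ have spectral norm at most $M'$, then*
$$\|\xi(F(\cdot)-F(0))\|_*\le C(M\sqrt d\,r+M'nr^k).$$

*(b) If the derivatives of $x$ of orders $1,\dots,k$ have norm at most $M$, then*
$$\|w'\{x(\cdot)-x(0)\}\|_*\le CM(\sqrt d\,r+\sqrt n\,r^k).$$

**Proof.** Expand $F$ about zero. By Cauchy–Schwarz, the term of order $j<k$ contributes at most
$$(Rr)^j\Big\{\sum_{i_1,\dots,i_j}\xi\big(\partial_{i_1}\cdots\partial_{i_j}F(0)\big)^2\Big\}^{1/2},$$
uniformly in $t$. Its root mean square is at most $CM(R\sqrt d\,r)^j$. The remainder contributes at most $M'(Rr)^k(\|w\|^2+\operatorname{tr}\Omega)$. This proves (a). The same argument proves (b), with remainder at most $M(Rr)^k\|w\|$. ∎

The last lemma is a version of the central limit theorems of de Jong (1987) and Bhansali, Giraitis and Kokoszka (2007). We include a proof to cover infinitely many, non-identically distributed innovations.

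**Lemma B.2.** *Under R.2, if $\|A\|_F\le C$, $\|A\|\to0$ and $EQ(A)^2\to\varsigma^2$, then $Q(A)\to_dN(0,\varsigma^2)$.*

**Proof.** The case $\varsigma=0$ is immediate. By (B.1) we may replace $A$ by a sufficiently large finite section. Let $T$ be its strictly lower triangular part, and put $T_\pm=T\pm T'$ and $\|T\|_4^4=\operatorname{tr}\{(T'T)^2\}$.

We first bound $\|T\|_4$ by the classical argument for triangular truncation (Gohberg and Krein, 1970). Since $\operatorname{tr}T^4=0$ and the terms that are odd in $T_-$ have trace zero,
$$0=\operatorname{tr}T_+^4+\operatorname{tr}T_-^4+4\operatorname{tr}(T_+^2T_-^2)+2\operatorname{tr}\{(T_+T_-)^2\}.$$
Hölder's inequality gives $\|T_-\|_4^2\le6\|T_+\|_4^2$. Since $T_+$ is $A$ with its diagonal removed, $\|T\|_4^4\le C\|A\|^2\|A\|_F^2\to0$.

Put $Y=T\varepsilon$. Then $Q(A)$ is the sum of the martingale differences $A_{ss}(\varepsilon_s^2-1)+2\varepsilon_sY_s$. Their total conditional variance differs from $EQ(A)^2$ by
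$$4\sum_sA_{ss}E(\varepsilon_s^3)Y_s+4Q(T'T).$$
This has mean square at most $C(\|T\|^2\|A\|_F^2+\|T\|_4^4)\to0$.

The terms $A_{ss}(\varepsilon_s^2-1)$ satisfy Lindeberg's condition by uniform integrability. So do the terms $\varepsilon_sY_s$, because
$$\sum_sE(\varepsilon_sY_s)^4\le C\sum_s\Big(\sum_jA_{sj}^2\Big)^2\le C\|A\|^2\|A\|_F^2\to0 .$$
Convergence of the conditional variance to a constant and Lindeberg's condition imply the normal limit (Hall and Heyde, 1980, Corollary 3.1). ∎

## References

Anatolyev, S. (2012). Inference in regression models with many regressors. *Journal of Econometrics* 170.

Anatolyev, S. and M. Sølvsten (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics* 236.

Bhansali, R., L. Giraitis and P. Kokoszka (2007). Convergence of quadratic forms with nonvanishing diagonal. *Statistics & Probability Letters* 77.

Calhoun, G. (2011). Hypothesis testing in linear regression when $k/n$ is large. *Journal of Econometrics* 165.

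Case, A. (1991). Spatial patterns in household demand. *Econometrica* 59.

Comola, M., C. Comunello and A. Gupta (2026). A nonparametric test for cross-unit spillovers. arXiv:2608.00136.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75.

Gohberg, I. and M. Krein (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Guerre, E. and P. Lavergne (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.

Gupta, A., J. Lee and F. Rossi (2024). Testing linearity of spatial interaction functions à la Ramsey. arXiv:2412.14778.

Gupta, A. and X. Qu (2024). Consistent specification testing under spatial dependence. *Econometric Theory* 40, 278–319. arXiv:2101.10255.

Gupta, A., X. Qu, S. Srisuma and J. Zhang (2026). Wald inference on varying coefficients. arXiv:2502.03084.

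Hall, P. and C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

He, Y., B. Meng, Z. Zeng and G. Xu (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108.

Hong, Y. and H. White (1995). Consistent specification testing via nonparametric series regression. *Econometrica* 63.

Ingster, Y. and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kenward, M. and J. Roger (1997). Small sample inference for fixed effects from restricted maximum likelihood. *Biometrics* 53.

Kolesár, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Martellosio, F. and G. Hillier (2020). Adjusted QMLE for the spatial autoregressive parameter. *Journal of Econometrics* 219.

McCullagh, P. and R. Tibshirani (1990). A simple method for the adjustment of profile likelihoods. *Journal of the Royal Statistical Society B* 52.

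Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*. Wiley.

Patterson, H. and R. Thompson (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika* 58.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* 16.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association* 65.

Robinson, P. M. (2011). Asymptotic theory for nonparametric regression with spatial data. *Journal of Econometrics* 165.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18.

Yu, D., P. Bai and C. Ding (2015). Adjusted quasi-maximum likelihood estimator for mixed regressive, spatial autoregressive model and its small sample bias. *Computational Statistics & Data Analysis* 87.
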